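\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Reg}{\mathsf{Reg}_G}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\alg}{\texttt{SO-UCB}}

\title{The Price of Lost Messages:\\ Sharp Regret for Cooperative Bandits with Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative bandit algorithms often run on networks that lose messages. For $N$ agents on a graph $G$ whose links deliver with probability $p$, Madhushani, Dubey, Leonard and Pentland bound the group regret with a network factor of at least $(N(1-p)+p\bar\chi(G))\log T$, where $\bar\chi$ is the clique covering number. We show that, for fixed gaps, the correct factor is $\max\{\log T,\sum_i\log_+\min(T,1/(pd_i))\}$, where $d_i$ is the degree of agent $i$. Our upper and lower bounds hold in finite time on every connected graph, and their leading constants agree whenever this factor dominates $N\log(K\log T)$, with $K$ the number of arms. Hence on a fixed network, failures cost nothing to first order down to $p=T^{-1/N}$, and this exponent is sharp. Our algorithm knows neither $p$, $T$ nor the edges, and reads only the arms its neighbors pull. The lower bound allows arbitrary messages. For unequal and correlated links, we show that the optimal factor is the value of a linear program over cuts.
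\end{abstract}

\section{Introduction}

In a cooperative bandit, $N$ agents placed on a connected graph $G$ play the same $K$ arms for $T$ rounds and report their pulls to their neighbors. With Gaussian rewards of variance $\sigma^2$ and gaps $\Delta_k$, a central controller incurs group regret asymptotic to $\sum_k(2\sigma^2/\Delta_k)\log T$ at best \citep{lr85}. Isolated agents incur $N$ times as much. A network in which each report arrives only with probability $p$ lies somewhere between the two.

The main theorem of \citet[Theorem~1]{mdlp} locates it by linear interpolation. With the choice of parameters that minimizes their bound, their algorithm \texttt{RCL-LF} satisfies, for a tuning constant $\xi>1$,
\begin{equation}\label{eq:old}
\Reg(T)\le 8(\xi+1)\big(N(1-p)+p\,\bar\chi(G)\big)\sum_k\frac{\sigma^2\log T}{\Delta_k}
+\cO\Big(N\log N\sum_k\Delta_k\Big).
\end{equation}
If half of the messages are lost, this has the same order as the regret of isolated agents. We show that the true cost of lost messages is far smaller, and we determine it.

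\textbf{Contributions.} Let $\nu_k=\max\{1,\sigma^2/\Delta_k^2\}$ and $L=\log(4K(1+\log T))$, and define
\begin{equation}\label{eq:Lambda}
b_{0,k}=\log_+\frac{T}{\nu_k},\qquad
b_{i,k}=\log_+\frac{\min\{T,1/(pd_i)\}}{\nu_k},\qquad
\Lambda_k=\max\Big\{b_{0,k},\ \sum_{i=1}^N b_{i,k}\Big\}.
\end{equation}

First, under the same protocol as \eqref{eq:old}, we give an algorithm \alg{} (Shared Optimism) with
\[
\Reg(T)\le\sum_k\frac{2\sigma^2}{\Delta_k}\Big(\sqrt{\Lambda_k}+\cO(\sqrt{NL})\Big)^2+\cO\Big(N\sum_k\Delta_k\Big).
\]
The hidden constants are absolute. The bound is logarithmic in $1/p$, and it contains no covering number, diameter or spectral gap.

Second, we allow the set of working links to have any distribution. An analogous bound holds, with $\Lambda_k$ replaced by the value of a linear program that has one constraint for each cut.

Third, we prove a lower bound of $\sum_k(2\sigma^2/\Delta_k)(\Lambda_k-\cO(NL))$, and its analogue for general links. It covers every policy, with messages of any form, whose guarantee is within a polylogarithmic factor of that of isolated \texttt{UCB1} agents \citep{auer}. In particular, for $p=T^{-\beta}$ with $\beta\in[0,1]$, the optimal regret on a fixed network is asymptotically $\max\{1,N\beta\}$ times the centralized regret.

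\paragraph{Related Work.}
Over reliable links, \citet{kolla} obtain bounds in which a graph parameter multiplies $\log T$. The centralized order is attained by consensus \citep{mkr}, by leader-based schemes \citep{wang,quack}, and for each individual agent by cooperative elimination \citep{blm}. Building on \citet{chawla}, \citet{ngr} attain the exact centralized constant for Bernoulli arms by gossiping arm recommendations. So it is already known that arm labels can suffice on a fixed random network as $T\to\infty$. In their analysis the contact probabilities enter through a horizon-free constant, bounded by way of the time needed to spread the best arm. Our subject is the optimal dependence on those probabilities.

Link failures on regular graphs are studied by \citet{ml}, and on general graphs by \citet{mdlp}. More recently, \citet{liu} treat the harder problem of agent-dependent means by gossiping real-valued estimates. Their regret is $\cO(\sum_k\log T/\Delta_k+N^2\log T/(p\lambda_G)+KN^2\log(NT)/p)$, where $\lambda_G$ is the algebraic connectivity. This is polynomial in $1/p$, and their lower bound does not depend on $p$. For a single learner who receives free reward samples at rate $\epsilon$, \citet{dgp} prove upper and lower bounds of order $\sum_k\log(1/\epsilon)/\Delta_k$, up to iterated logarithms. That is the closest precedent for the terms $b_{i,k}$. In our problem every sample is paid for by some agent.

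Our algorithm borrows three ideas. Optimism toward arms that others are seen to pull is due to \citet{ldp}. Exploration rates of the form $\log(t/n)$ are due to \citet{lai87}. Discarding messages at well-connected agents comes from \citet{mdlp}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $\log_+x=\max\{0,\log x\}$, $\ell_t=1+\log t$ and $1/0=\infty$. The letter $C$ denotes absolute constants that may change from line to line. Sums over $k$ run over suboptimal arms. We assume $N,K\ge2$ and $T>K$.

\noindent\textbf{Problem Setting.} In round $t$, each agent $i\in\cV=[N]$ pulls an arm $A_i(t)\in[K]$. Rewards of arm $k$ are i.i.d.\ and $\sigma$-sub-Gaussian with mean $\mu_k$, and are independent across agents and arms. The constant $\sigma$ is known. Arm $1$ is optimal, possibly among others, and $\Delta_k=\mu_1-\mu_k$.

\noindent\textbf{Networked Communication.} After the pulls of round $t$, a message from $j$ reaches $i$ if and only if $(j,i)$ belongs to a random set $\cE_t$ of links between distinct agents. The sets $\cE_t$ are i.i.d.\ and independent of the rewards. In the \emph{uniform model} of \citet{mdlp}, each edge of a connected graph $G$ works independently with probability $p\in(0,1]$. The two directions of an edge may be either independent or identical. Our algorithm needs only instantaneous reward-sharing, in which a message reports the sender's current pull and is never forwarded, repeated or acknowledged.

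\noindent\textbf{Regret.} If $n_k^i(t)$ counts the pulls of arm $k$ by agent $i$ in the first $t$ rounds, the group regret is $\Reg(T)=\sum_i\sum_k\Delta_k\E[n_k^i(T)]$.

\begin{definition}[Cut probability]
For nonempty $S\subseteq\cV$, let $q(S)$ be the probability that $\cE_t$ contains a link from $\cV\setminus S$ into $S$. We write $q_i=q(\{i\})$. Note that $q(\cV)=0$.
\end{definition}

\begin{definition}[Cut cover]
A \emph{cut cover at scale} $\nu\ge1$ is a vector $x\in[0,\infty)^N$ with
\[
\sum_{i\in S}x_i\ \ge\ \log\frac{\min\{T,1/q(S)\}}{\nu}\qquad\text{for every nonempty }S\subseteq\cV.
\]
The least value of $\sum_ix_i$ over such vectors is denoted $\Lambda^\star(\nu)$.
\end{definition}

\noindent\textbf{Organization.} Section~\ref{sec:uniform} treats the uniform model, Section~\ref{sec:general} general links, and Section~\ref{sec:lower} lower bounds. Each theorem is followed by a sketch, and the complete proofs are in the Appendix.

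\section{Shared Optimism for Random Link Failures}\label{sec:uniform}

An isolated agent explores at rate $\log t$ so that it underrates the best arm with probability about $1/t$. In a group, it is enough that \emph{all} agents do so with probability $1/t$, provided that one correct agent can bring the others round. If agents estimate means from their own rewards only, their errors are independent, and a rate of $(\log t)/N$ each is sufficient. To let corrections spread, an agent becomes more optimistic about an arm as it sees its neighbors pull it. Figure~\ref{fig:alg} gives the resulting algorithm for general exploration rates $\phi_i$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\textwidth}{
\textbf{Set $a(t)=7\log(4K\ell_t)$ and $H_k^i(0)=0$. In round $t$, each agent $i$:}
\begin{enumerate}
\item Pulls arm $t$ if $t\le K$. Otherwise it pulls an arm maximizing
\[
Q_k^i(t)=\widehat\mu^{\,i}_{k,n}+\sigma\sqrt{\frac{2\,(a(t)+\phi_i(t,n,h))}{n}},
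\qquad n=n_k^i(t-1),\quad h=H_k^i(t-1),
\]
with ties broken by a fixed rule. Here $\widehat\mu^{\,i}_{k,n}$ averages its own first $n$ rewards from arm $k$.
\item Reports its pull. If any messages arrive, it keeps one of them, chosen uniformly at random. The counter $H_k^i(t)$ is the number of messages kept so far that name arm $k$.
\end{enumerate}}}
\caption{\alg{} with exploration rates $\phi_i$.}\label{fig:alg}
\end{figure}

\textbf{Adapting to the Link Probability.} Let $\tau_i(r)$ be the $r$th round in which agent $i$ receives a message, and put $\theta_i(t)=\min\{t,\tau_i(\lceil3\ell_t\rceil)\}$. This is an upper estimate of $\min\{t,1/q_i\}$, available at the start of round $t$. In the uniform model we use
\begin{equation}\label{eq:rateA}
\phi_i(t,n,h)=\max\Big\{\frac1N\log_+\frac tn,\ \ \log_+\frac{\min\{t,(1+h)\theta_i(t)\}}{n}\Big\}.
\end{equation}
The only inputs are $N$, $K$ and $\sigma$.

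\begin{theorem}[\alg{} regret with uniform link failures]\label{thm:uniform}
In the uniform model, for every connected $G$, every $p\in(0,1]$ and every $T>K$, \alg{} with rates \eqref{eq:rateA} satisfies
\[
\Reg(T)\le\sum_k\frac{2\sigma^2}{\Delta_k}\Big(\sqrt{\Lambda_k}+C\sqrt{NL}\Big)^2+CN\sum_k\Delta_k .
\]
Moreover, for each agent $i$ and suboptimal arm $k$,
\[
\E[n_k^i(T)]\le\frac{2\sigma^2}{\Delta_k^2}\Big(\sqrt{\max\{b_{0,k}/N,\ b_{i,k}\}}+C\sqrt L\Big)^2+C .
\]
\end{theorem}

\begin{proofsketch}
Suppose all indices of agent $i$ are too low in round $t$. Looking back in time, we find a set $S\ni i$ of agents with the same defect, such that at least half of the traffic entering $S$ comes from agents that mostly pull good arms. That traffic raises the rates inside $S$. The independent estimation errors in $S$ must then be jointly so large that their probability is of order $1/t$. A weighted union bound sums over $S$ with no dependence on the graph. In the remaining rounds the usual \texttt{UCB} count applies. Keeping one message per round ensures that the extra optimism about a bad arm is only $\cO(L)$.
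\end{proofsketch}

\begin{remark}[Comparison with \texttt{RCL-LF}]
Let $M=N(1-p)+p\bar\chi(G)\ge1$. The coefficient of $\sigma^2/\Delta_k$ in \eqref{eq:old} exceeds $16M\log T$. Our leading coefficient satisfies $2\Lambda_k\le4M\log T$, because $\log\min\{T,1/p\}\le2(1-p)\log T$, and it is typically much smaller. At $p=1/2$, for example, our full coefficient is $\cO(\log T+NL)$, against more than $8N\log T$. For any fixed $p$ and $G$, the asymptotic bound improves by a factor greater than $8M$.
\end{remark}

\begin{remark}[The remainder]\label{rem:remainder}
Since rewards are not pooled, the bound contains a term of order $NL\sum_k\sigma^2/\Delta_k$. It can exceed \eqref{eq:old} by more than a constant factor only if $M/N\ll L/\log T$, which requires nearly perfect links and large cliques. For many agents and very small gaps, the bound of \citet{liu}, which uses richer messages, can also be smaller. We do not claim that the remainder is optimal.
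\end{remark}

\begin{remark}[Message-passing and corrupted rewards]
Theorem~\ref{thm:uniform} also holds under message-passing, since forwarded messages can be ignored. It holds as well when transmitted rewards are corrupted arbitrarily and arm labels are intact, since those rewards are never read. Thus no covering number, domination number or corruption term is needed in the leading order of Theorems~2 and~4 of \citet{mdlp}.
\end{remark}

\section{Cut Covers for Unequal and Correlated Links}\label{sec:general}

We now let $\cE_t$ have any distribution. Links may be directed, have different reliabilities, and fail together, and the network need not be connected. The degrees no longer determine the bottlenecks, so we take the rates from a cut cover $x$ at scale $1$:
\begin{equation}\label{eq:rateB}
\phi_i(t,n,h)=\min\Big\{\log t,\ \ x_i+\log_+\frac{1+h}{n}\Big\}.
\end{equation}
Choosing $x$ requires the horizon and the link distribution. During play, agent $i$ needs only its own coordinate.

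\begin{theorem}[\alg{} regret with general links]\label{thm:general}
For any link distribution and any cut cover $x$ at scale $1$, \alg{} with rates \eqref{eq:rateB} satisfies $\E[n_k^i(T)]\le\frac{2\sigma^2}{\Delta_k^2}(\sqrt{x_i}+C\sqrt L)^2+C$ for each agent $i$ and suboptimal arm $k$. With a minimum cover,
\[
\Reg(T)\le\sum_k\frac{2\sigma^2}{\Delta_k}\Big(\sqrt{\Lambda^\star(1)}+C\sqrt{NL}\Big)^2+CN\sum_k\Delta_k .
\]
\end{theorem}

\begin{proofsketch}
The argument for Theorem~\ref{thm:uniform} uses the network only through a lower bound on the total rate of each set $S$. The constraints of a cut cover supply that bound.
\end{proofsketch}

\begin{remark}[Clusters]
Take a fixed connected network made of $c$ connected clusters with reliable internal links, joined by links that work with probability $T^{-\beta}$, $\beta\in[0,1]$. Only unions of clusters have $q(S)<1$, so $\Lambda^\star(1)=\max\{1,c\beta\}\log T+\cO(1)$. The cluster sizes do not affect the leading term.
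\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section agents may know $T$ and the link distribution, share random bits, and send arbitrary messages over working links. Any instance-dependent lower bound must exclude policies that simply guess the best arm. We do so with a weak requirement.

\begin{assumption}[$B$-reasonable policies]\label{as:B}
For the given horizon and link distribution there is $B\ge1$ such that $\Reg(T)\le BN\sum_k(\sigma^2/\Delta_k+\Delta_k)$ on every instance with Gaussian rewards of variance $\sigma^2$.
\end{assumption}

Isolated \texttt{UCB1} agents and both versions of \alg{} satisfy this with $B=\cO(\log T)$.

\begin{theorem}[Cut lower bound]\label{thm:lower}
Under Assumption~\ref{as:B}, for any link distribution and every Gaussian instance with $\max_k\Delta_k\le B\sigma$,
\[
\Reg(T)\ge\sum_k\frac{2\sigma^2}{\Delta_k}\Big(\Lambda^\star(\nu_k)-N(4L+2\log B)\Big)_+ .
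\]
Here $\Lambda^\star(\nu_k)\ge\Lambda^\star(1)-N\log\nu_k$, and in the uniform model $\Lambda^\star(\nu_k)\ge\Lambda_k$.
\end{theorem}

\begin{proofsketch}
A set $S$ hears nothing from outside for about $\min\{T,1/q(S)\}$ rounds. During that time it must decide from its own samples whether arm $k$ is best. A change of measure then shows that the normalized pull counts, after a small shift, form a cut cover.
\end{proofsketch}

\begin{remark}[Tightness]
If $\log B=\cO(L)$, the terms for arm $k$ in the first sum of Theorem~\ref{thm:uniform} and in Theorem~\ref{thm:lower} agree up to a factor $1+o(1)$ whenever $\Lambda_k/(NL)\to\infty$ and $\Delta_k=\cO(\sigma)$. The graph, $N$, $p$ and the gaps may all vary with $T$. For fixed gaps, the same holds for Theorem~\ref{thm:general} whenever $\Lambda^\star(1)/(NL)\to\infty$.
\end{remark}

\begin{corollary}[Threshold at $p=T^{-1/N}$]
Fix a connected graph, a Gaussian instance and $\beta\in[0,1]$, and let $p=T^{-\beta+o(1)}$. Then \alg{} with rates \eqref{eq:rateA} satisfies
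\[
\lim_{T\to\infty}\frac{\Reg(T)}{\log T}=\max\{1,N\beta\}\sum_k\frac{2\sigma^2}{\Delta_k}.
\]
No family of policies satisfying Assumption~\ref{as:B} with $B=T^{o(1)}$ has a smaller limit inferior.
\end{corollary}

\begin{proof}
Here $\Lambda_k=(\max\{1,N\beta\}+o(1))\log T$ and $NL=o(\log T)$. Apply Theorems~\ref{thm:uniform} and~\ref{thm:lower}, increasing $B$ to $\max_k\Delta_k/\sigma$ if necessary.
\end{proof}

\section{Conclusions}

We determined the leading term of the group regret under random link failures, including its constant. Every set of agents must explore enough to cover the time for which it is cut off, and to first order this is sufficient, even when agents observe nothing but the arms their neighbors pull. Two questions are left open: the optimal remainder (Remark~\ref{rem:remainder}), and whether $\Lambda^\star$ can be attained for unequal links without knowing their distribution. The results are theoretical, and the absolute constants have not been tuned.

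\appendix

\section{Proof of Theorem~\ref{thm:uniform}}

Throughout the Appendix we rescale so that $\sigma=1$. Rewards are drawn in advance into a \emph{reward table}, whose entry $(i,k,n)$ is revealed when agent $i$ pulls arm $k$ for the $n$th time. The lemmas below are stated for any link distribution, so that they also yield Theorem~\ref{thm:general}.

\begin{definition}[Admissible rates]\label{def:adm}
Let $\phi_i(t,n,h)$ be defined for integers $t\ge1$ and reals $n\ge1$, $h\ge0$. It may depend on the links into $i$ before round $t$. The rates are \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] We have $0\le\phi_i\le\log t$. The function $\phi_i$ is nondecreasing in $t$ and $h$ and nonincreasing in $n$, and $\phi_i+\log n$ is nondecreasing in $n$.
\item[(ii)] For each nonempty $S$ and $t\le T$ there is an event $\Omega_{S,t}$, determined by the links and of probability at least $1-|S|/t^2$, on which, for all $n$ and $(h_v)_{v\in S}$,
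\[
\sum_{v\in S}\phi_v(t,n,h_v)\ge\log\frac{\min\{t,(1+\max_{v\in S}h_v)/q(S)\}}{|S|\,n}.
\]
\end{enumerate}
\end{definition}

Define $Z_v(t)=\max_{k\in[K],\,n\in[t]}\frac n2(\widehat\mu^{\,v}_{k,n}-\mu_k)^2$. These variables depend only on the reward table and are independent across agents. The first lemma is the standard peeling bound, as in \citet{gc}.

\begin{lemma}\label{lem:peel}
For $z>0$, we have $\Prob(Z_v(t)\ge z)\le2eK\ell_t(z+1)e^{-z}$. Consequently $\E e^{\min\{Z_v(t),F\}}\le eK\ell_t(F+1)^2$ for $F\ge0$, and $\E Z_v(T)\le4L$.
\end{lemma}

\begin{proof}
Let $W_n=n(\widehat\mu^{\,v}_{k,n}-\mu_k)$. The maximal inequality for the supermartingale $e^{\lambda W_n-\lambda^2n/2}$, with $\lambda=y/u$, gives $\Prob(\exists n\le u:W_n\ge y)\le e^{-y^2/(2u)}$. Put $\zeta=1+1/z$. The probability that $W_n\ge\sqrt{2zn}$ for some $n\in[\zeta^r,\zeta^{r+1})$ is then at most $e^{-z/\zeta}\le e^{1-z}$. Since $\log\zeta\ge1/(z+1)$, at most $(z+1)\ell_t$ such blocks cover $[1,t]$. Summing over blocks, signs and arms gives the tail bound.

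The second claim follows from $\E e^{\min\{Z,F\}}=1+\int_0^Fe^z\Prob(Z>z)\,dz$. For the third, the tail is at most $4eK\ell_Te^{-z/2}$, so $\E Z_v(T)\le2\log(4eK\ell_T)+2\le4L$.
\end{proof}

Let $w_{jv}$ be the probability that, in a given round, agent $v$ keeps a message from $j$. It does not depend on the arms pulled, and $\sum_jw_{jv}=q_v$. Write $w(A,S)=\sum_{j\in A}\sum_{v\in S}w_{jv}$ and $w(S)=w(\cV\setminus S,S)$.

\begin{lemma}\label{lem:thin}
For every nonempty $S$, we have $w(S)\ge q(S)/|S|$.
\end{lemma}

\begin{proof}
With probability $q(S)$, some $v\in S$ receives $r\ge1$ messages from outside $S$. It receives at most $|S|-1$ from inside, so it keeps an outside message with conditional probability at least $r/(r+|S|-1)\ge1/|S|$. Finally, $w(S)$ is the expected number of outside messages kept in $S$.
\end{proof}

Given sets $\cB_1\subseteq\cB_2\subseteq\cdots\subseteq\cV$, call a set $S$ of size $m$ \emph{exposed} if
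\[
S\subseteq\cB_m\qquad\text{and}\qquad w(\cV\setminus\cB_{m+1},S)\ge w(S)/2 .
\]
The next lemma plays the role of the cluster count in a Peierls argument. Its weights remove any dependence on the degrees.

\begin{lemma}\label{lem:union}
Fix an agent $i$. There are weights $\pi(S)\ge0$, depending only on $i$ and $w$, with $\sum_{|S|=m}\pi(S)\le1$ for each $m$, such that every nested sequence with $i\in\cB_1$ satisfies
\[
\sum_{S\text{ exposed}}2^{|S|-1}\pi(S)\ge1 .
\]
\end{lemma}

\begin{proof}
Grow a random set from $\{i\}$ as follows. At a set $S$, stop if $w(S)=0$. Otherwise add one agent $j\notin S$, chosen with probability $w(\{j\},S)/w(S)$. Let $\pi(S)$ be the probability of visiting $S$.

Put $\alpha_m=2^{m-1}\sum_{|S|=m,\,S\subseteq\cB_m}\pi(S)$, and let $\alpha_m'$ be the part of this sum due to exposed sets. If $S\subseteq\cB_m$ has size $m$ and is not exposed, then $w(S)>0$ and the added agent lies in $\cB_{m+1}$ with probability more than $1/2$. Hence $\alpha_{m+1}\ge\alpha_m-\alpha_m'$. Since $\alpha_1=1$ and $\alpha_{N+1}=0$, we obtain $\sum_m\alpha_m'\ge1$.
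\end{proof}

\begin{lemma}[Shared optimism]\label{lem:key}
With admissible rates, for every agent $i$, round $K<t\le T$ and $\epsilon\in(0,1]$,
\[
\Prob\Big(\max_{k\in[K]}Q_k^i(t)<\mu_1-\epsilon\Big)\le\frac{C}{\epsilon^2\,t\,\ell_t^3}.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_t$, $Z_v=Z_v(t)$, $s_0=\lceil t/2\rceil$ and $F=12\ell-1$. As $t>K\ge2$, we have $\ell\ge1+\log3$, $\ell_{s_0}\ge2\ell/3$ and $a(t)\le11\ell$. Hence $a(s)+\phi_v(s,\cdot,\cdot)\le F$ for all $s\le t$. By Lemma~\ref{lem:peel},
\begin{equation}\label{eq:rho}
\E\,e^{\min\{Z_v,F\}-a(s_0)}\le\frac{144eK\ell^3}{(8K\ell/3)^7}\le\rho:=K^{-6}\ell^{-4}\le2^{-10}.
\end{equation}
For $m\ge1$ define
\[
\epsilon_m=4^{1-m}\epsilon,\qquad n_m=8/\epsilon_m^2,\qquad t_m=t/2+t2^{-m},\qquad I_m=[t_{m+1},t_m)\cap\mathbb Z .
\]
Let $\cB_m$ be the set of agents $v$ such that either $Z_v\ge F$, or $\max_kQ_k^v(s)<\mu_1-\epsilon_m$ in some round $s\in[t_m,t]$ with $s>K$. These sets increase with $m$, and the event in the lemma implies $i\in\cB_1$. Call an arm \emph{$m$-good} if its gap is at most $\epsilon_m/2$. Let $h_{v,m}$ count the rounds of $I_m$ in which $v$ keeps a message naming an $m$-good arm.

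\medskip\noindent\textbf{Step 1: agents in $\cB_m$ have large errors.} We claim that every $v\in\cB_m$ satisfies
\begin{equation}\label{eq:step1}
\min\{Z_v,F\}\ge a(s_0)+\phi_v(s_0,n_m,h_{v,m}/K).
\end{equation}
The right side is at most $F$, so we may assume $Z_v<F$. Then all indices of $v$ are below $\mu_1-\epsilon_m$ in some round $s\in[t_m,t]$. This round comes after $I_m$, so some $m$-good arm $k$ has $H_k^v(s-1)\ge h_{v,m}/K$. Put $n=n_k^v(s-1)$ and $f=a(s)+\phi_v(s,n,H_k^v(s-1))$. From $Q_k^v(s)<\mu_k-\epsilon_m/2$ we get
\[
\sqrt{2Z_v/n}>\sqrt{2f/n}+\epsilon_m/2,\qquad\text{and so}\qquad Z_v>f+n/n_m .
\]
By (i), replacing $n$ by $n_m$ increases $\phi_v$ by at most $\log_+(n/n_m)\le n/n_m$. Since $s\ge s_0$, monotonicity in the other two arguments gives \eqref{eq:step1}.

\medskip\noindent\textbf{Step 2: agents outside $\cB_{m+1}$ mostly pull good arms.} Suppose $j\notin\cB_{m+1}$ pulls an arm $k$ that is not $m$-good, in a round $s\in I_m$ with $s>K$. Then $Q_k^j(s)\ge\mu_1-\epsilon_m/4>\mu_k+\epsilon_m/4$. With $n=n_k^j(s-1)$, the bound $Z_j<F$ gives $Q_k^j(s)\le\mu_k+2\sqrt{2F/n}$. Therefore $n<16Fn_m$. Including the initial pulls, agent $j$ pulls arms that are not $m$-good in at most
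\[
K(1+16Fn_m)\le U_m:=192K\ell n_m
\]
rounds of $I_m$.

\medskip\noindent\textbf{Step 3: a fixed set is rarely exposed.} Fix $S$ with $|S|=m$, and let $E_S$ be the event that $S$ is exposed. We show that
\begin{equation}\label{eq:step3}
\Prob(E_S)\le C\,m^32^m\rho^m\,K\ell n_m/t .
\end{equation}
Write $q=q(S)$, $\Omega=\Omega_{S,s_0}$, $\bar h=\frac1m\sum_{v\in S}h_{v,m}$ and $\Pi=\prod_{v\in S}e^{\min\{Z_v,F\}-a(s_0)}$. The variable $\Pi$ depends only on the reward table. By independence, \eqref{eq:rho} and Markov's inequality, $\Prob(\Pi\ge y)\le\rho^m/y$ for $y>0$. By \eqref{eq:step1} and (ii),
\begin{equation}\label{eq:Pi}
\Pi\ge1\ \text{ on }E_S,\qquad
\Pi\ge\frac{\min\{s_0,(1+\bar h/K)/q\}}{mn_m}\ \text{ on }E_S\cap\Omega .
\end{equation}
Since links are independent of rewards, $\Prob(E_S\setminus\Omega)\le\rho^mm/s_0^2$, which is within \eqref{eq:step3}. It remains to bound $\Prob(E_S\cap\Omega)$.

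\textbf{Case 1.} If $t<2^{m+3}U_m$, then $\Prob(E_S)\le\rho^m\le\rho^m2^{m+3}U_m/t$.

\textbf{Case 2.} If $q\le1/s_0$, the minimum in \eqref{eq:Pi} equals $s_0$, so $\Prob(E_S\cap\Omega)\le\rho^mmn_m/s_0$.

\textbf{Case 3.} Otherwise $q>1/s_0$ and $|I_m|\ge t2^{-m-1}-1\ge t2^{-m-2}\ge2U_m$. Define
\[
\Gamma=\sum_{s\in I_m}\gamma_s,\qquad
\gamma_s=\frac1m\sum_{j\in\cV}\sum_{v\in S}w_{jv}\mathbf 1\{A_j(s)\text{ is $m$-good}\},\qquad
\lambda=\frac{q|I_m|}{4m^2}.
\]
On $E_S$, Step 2 and Lemma~\ref{lem:thin} give $\Gamma\ge\frac1m\cdot\frac{w(S)}2\cdot\frac{|I_m|}2\ge\lambda$.

Let $X_s\in[0,1]$ be the contribution of round $s$ to $\bar h$. Condition on the whole reward table and on all links and message choices before round $s$. The pulls of round $s$ are then determined, and $X_s$ has conditional mean $\gamma_s$. By convexity, $e^{-X_s}$ has conditional mean at most $e^{-(1-1/e)\gamma_s}$. Hence $e^{(1-1/e)\Gamma-\bar h}$ has mean at most $1$ given the table, and
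\begin{equation}\label{eq:chernoff}
\Prob\big(\Gamma\ge\lambda,\ \bar h\le\lambda/4\ \big|\ \text{reward table}\big)\le e^{-\lambda/3}\le3/\lambda .
\end{equation}
On $E_S\cap\Omega$, \eqref{eq:Pi} always gives $\Pi\ge1/(qmn_m)$. If in addition $\bar h>\lambda/4$, it gives $\Pi\ge\lambda/(4Kqmn_m)$, because $\lambda/q\le|I_m|\le s_0$. Splitting on whether $\bar h\le\lambda/4$, and using \eqref{eq:chernoff} when it is,
\[
\Prob(E_S\cap\Omega)\le\rho^mqmn_m\cdot\frac3\lambda+\rho^m\frac{4Kqmn_m}{\lambda}
=\frac{4(3+4K)m^3n_m\rho^m}{|I_m|}.
\]
As $|I_m|\ge t2^{-m-2}$, the bound \eqref{eq:step3} holds in all three cases.

\medskip\noindent\textbf{Step 4: summing over sets.} The weights of Lemma~\ref{lem:union} are deterministic, so we may take expectations there. Using \eqref{eq:step3}, $n_m\le16^m/\epsilon^2$ and $64\rho\le1/16$,
\[
\Prob(i\in\cB_1)\le\sum_S2^{|S|-1}\pi(S)\Prob(E_S)
\le\frac{CK\ell}{\epsilon^2t}\sum_{m\ge1}m^3(64\rho)^m
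\le\frac{CK\ell\rho}{\epsilon^2t}\le\frac{C}{\epsilon^2t\ell^3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
With admissible rates, fix a suboptimal arm $k$ and put $\Phi_i=\phi_i(T,\nu_k,H_k^i(T))$. Then every agent $i$ satisfies
\[
\E[n_k^i(T)]\le\frac2{\Delta_k^2}\Big(\sqrt{\E\Phi_i}+C\sqrt L\Big)^2+C
\qquad\text{and}\qquad
\E[H_k^i(T)]\le Cq_i\nu_k\ell_T .
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_k$, $\nu=\nu_k$ and $\delta_t=\min\{\Delta,1\}/(2\sqrt{\ell_t})$. Let $Y$ count the rounds $t\in(K,T]$ in which all indices of agent $i$ are below $\mu_1-\delta_t$. Since $\delta_t^{-2}=4\nu\ell_t$, Lemma~\ref{lem:key} gives $\E Y\le C\nu\sum_t1/(t\ell_t^2)\le C\nu$.

Consider any other round $t\in(K,T]$ in which $i$ pulls $k$ and $n=n_k^i(t-1)\ge\nu$. Then $Q_k^i(t)\ge\mu_k+\Delta-\delta_t$. By (i), the rate in this index is at most $\min\{\Phi_i,\ell_t\}$. Therefore
\[
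(\Delta-\delta_t)\sqrt{n/2}\le\sqrt{\min\{\Phi_i,\ell_t\}}+\sqrt{a(T)}+\sqrt{Z_i(T)} .
\]
As $\Delta/(\Delta-\delta_t)\le1+1/\sqrt{\ell_t}\le2$, it follows that
\[
\Delta\sqrt{n/2}\le R:=\sqrt{\Phi_i}+1+2\sqrt{a(T)}+2\sqrt{Z_i(T)} .
\]
Different pulls have different values of $n$, so $n_k^i(T)\le1+Y+\nu+2R^2/\Delta^2$. Minkowski's inequality, $a(T)=7L$ and Lemma~\ref{lem:peel} give $\sqrt{\E R^2}\le\sqrt{\E\Phi_i}+C\sqrt L$. Since $\nu\le1+\Delta^{-2}$, the first claim follows.

Because $\Phi_j\le\ell_T$ and $L\le2\ell_T$, the first claim gives $\E[n_k^j(T)]\le C\nu\ell_T$ for every $j$. The links and message choices of a round are independent of its pulls. Thus $\E[H_k^i(T)]=\sum_jw_{ji}\E[n_k^j(T)]\le Cq_i\nu\ell_T$.
\end{proof}

\begin{lemma}\label{lem:admA}
In the uniform model, the rates \eqref{eq:rateA} are admissible for every $T$.
\end{lemma}

\begin{proof}
Property (i) holds because $\theta_i(t)$ is nondecreasing and each of the two terms in \eqref{eq:rateA} has the stated properties.

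For (ii), let $\Omega_{S,t}$ be the event that $\theta_v(t)\ge\min\{t,1/q_v\}$ for all $v\in S$. A failure at $v$ requires $r=\lceil3\ell_t\rceil$ rounds with a reception among the first $\lfloor1/q_v\rfloor$. This has probability at most $\binom{\lfloor1/q_v\rfloor}{r}q_v^r\le1/r!\le2^{1-r}\le t^{-2}$.

If $S=\cV$, the first terms in \eqref{eq:rateA} sum to at least $\log(t/n)$, as required. Otherwise, let $u\in S$ maximize $h_v$, and let $g$ be the number of edges between $S$ and its complement. Connectivity gives $g\ge1$, and clearly $g\ge d_u-|S|+1$. Hence $|S|g\ge g+|S|-1\ge d_u$, and
\[
q_u\le1-(1-p)^{|S|g}\le|S|\big(1-(1-p)^g\big)=|S|\,q(S).
\]
On $\Omega_{S,t}$ we therefore have $\min\{t,(1+h_u)\theta_u(t)\}\ge\min\{t,(1+h_u)/q(S)\}/|S|$. So $\phi_u$ alone meets the bound in (ii), and the other rates are nonnegative.
\end{proof}

We can now prove Theorem~\ref{thm:uniform}. Fix a suboptimal arm $k$, and abbreviate $\nu=\nu_k$, $b_0=b_{0,k}$, $b_i=b_{i,k}$, $H=H_k^i(T)$ and $\theta=\theta_i(T)$. Set
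\[
J=3\max\Big\{1,\frac{1+H}{1+q_i\nu}\Big\}\max\{1,q_i\theta\}.
\]
From $(1-p)^{d_i}\le1/(1+pd_i)$ we get $1/q_i\le1+1/(pd_i)$, and so
\[
(1+H)\theta=\frac{1+H}{1+q_i\nu}\cdot q_i\theta\cdot\Big(\frac1{q_i}+\nu\Big)\le J\max\Big\{\frac1{pd_i},\nu\Big\}.
\]
It follows that $\min\{T,(1+H)\theta\}\le J\nu e^{b_i}$, whence $\Phi_i\le\max\{b_0/N,b_i\}+\log J$. Lemma~\ref{lem:count} gives $\E H\le Cq_i\nu\ell_T$, and $\E[q_i\theta]\le\lceil3\ell_T\rceil$. Jensen's inequality, applied to the logarithm of each factor of $J$, yields $\E\log J\le CL$. Lemma~\ref{lem:count} now gives the bound for each agent.

To sum over agents, we check that
\begin{equation}\label{eq:sum}
\sum_i\max\{b_0/N,b_i\}\le\Lambda_k+NL .
\end{equation}
If $N\ge\ell_T$, then $b_0/N\le1$ and each summand is at most $b_i+1$. If $N<\ell_T$, then $|b_i-b_j|\le|\log(d_i/d_j)|\le\log N\le L$ for all agents $i,j$, so each summand is at most $\Lambda_k/N+L$. This proves \eqref{eq:sum}. Finally, Minkowski's inequality gives
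\begin{equation}\label{eq:mink}
\sum_i\big(\sqrt{y_i}+C\sqrt L\big)^2\le\Big(\sqrt{\textstyle\sum_iy_i}+C\sqrt{NL}\Big)^2\qquad\text{for all }y_i\ge0 .
\end{equation}
Combining \eqref{eq:sum} and \eqref{eq:mink}, multiplying by $\Delta_k$ and summing over $k$ gives the group bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}

The rates \eqref{eq:rateB} satisfy (i) of Definition~\ref{def:adm}. For (ii), let $t\le T$ and $h=\max_{v\in S}h_v$. Since $\sum_{v\in S}x_v\ge\log\min\{t,1/q(S)\}$, we always have
\[
\sum_{v\in S}\phi_v(t,n,h_v)\ge\min\Big\{\log t,\ \sum_{v\in S}x_v+\log\frac{1+h}n\Big\}
\ge\log\frac{\min\{t,(1+h)/q(S)\}}{n}.
\]
So the rates are admissible. By the second claim of Lemma~\ref{lem:count} and Jensen's inequality,
\[
\E\Phi_i\le x_i+\log\Big(1+\frac{1+\E H_k^i(T)}{\nu_k}\Big)\le x_i+CL .
\]
The first claim of Lemma~\ref{lem:count} gives the bound for each agent, and \eqref{eq:mink} gives the group bound. \hfill$\square$

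\section{Proof of Theorem~\ref{thm:lower}}

We use the Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls}: for probability measures $P,P'$ and any event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\KL(P,P')}$.

Fix a suboptimal arm $k$, and write $\Delta=\Delta_k$, $\nu=\nu_k$, $\ell=\ell_T$ and $\eta=\Delta/\ell$. Primes refer to the instance in which the mean of arm $k$ is raised to $\mu_1+\eta$. Put
\[
u_i=\E[n_k^i(T)],\qquad u_i'=\E'[T-n_k^i(T)],\qquad y_i=\Delta^2u_i/2,\qquad y(S)=\sum_{i\in S}y_i .
\]

\begin{lemma}\label{lem:cut}
For every nonempty $S$ and $i\in S$, with $D=\min\{T,1/q(S)\}$,
\[
(1+1/\ell)^2\,y(S)\ge\log D-1-\log\big(2(u_i+u_i')\big).
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of all the sets $\cE_t$ and all random bits of the agents. It is independent of the rewards and has the same law in both instances. Let $\tau=\tau(\omega)$ be the smaller of $T$ and the first round in which a link enters $S$. Given $\omega$, each pull made in $S$ up to and including round $\tau$ is a function of rewards previously drawn in $S$.

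Let $P_\omega$ and $P_\omega'$ be the conditional laws of the pulls and rewards in $S$ during these rounds. By the chain rule,
\[
\kappa_\omega:=\KL(P_\omega,P_\omega')=\frac{(\Delta+\eta)^2}2\sum_{v\in S}\E[n_k^v(\tau)\mid\omega],
\qquad\text{so}\qquad\E\kappa_\omega\le(1+1/\ell)^2y(S).
\]
Apply the Bretagnolle--Huber inequality to $\{A_i(s)=k\}$ and sum over $s\le\tau$. This gives
\[
\E[n_k^i(T)\mid\omega]+\E'[T-n_k^i(T)\mid\omega]\ge\tfrac\tau2\,e^{-\kappa_\omega}.
\]
Taking logarithms, averaging over $\omega$ and using Jensen's inequality, we obtain $\E\kappa_\omega\ge\E\log\tau-\log(2(u_i+u_i'))$. For $0<z<1$, a union bound gives $\Prob(\tau\le zD)\le q(S)zD\le z$. Hence $\E\log\tau\ge\log D+\int_0^1\log z\,dz=\log D-1$.
\end{proof}

Define $c_i=4+\log(4\ell+2u_i'/\nu)>0$. We claim that $y+c$ is a cut cover at scale $\nu$. Fix a nonempty $S$. If $y(S)\ge\ell$, its constraint holds because $\ell>\log T$. Otherwise $(1+1/\ell)^2y(S)\le y(S)+3$, and any $i\in S$ has $u_i\le2\ell\nu$. Lemma~\ref{lem:cut} then gives $y(S)+c_i\ge\log(D/\nu)$, which proves the claim. Therefore $\sum_iy_i\ge\Lambda^\star(\nu)-\sum_ic_i$.

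In the primed instance, every arm other than $k$ has a gap in $[\eta,B+\eta]$. By Assumption~\ref{as:B},
\[
\sum_iu_i'\le\frac{BNK}{\eta}\Big(\frac1\eta+B+\eta\Big)\le3B^2NK\ell^2\nu .
\]
By concavity of the logarithm, and since $L>2$,
\[
\sum_ic_i\le N\big(4+\log(10B^2K\ell^2)\big)\le N(4L+2\log B).
\]
Arm $k$ contributes $(2/\Delta)\sum_iy_i\ge0$ to the group regret. Summing over $k$ gives the stated bound.

For the last two claims, adding $\log\nu$ to every coordinate turns a cover at scale $\nu$ into a cover at scale $1$, so $\Lambda^\star(\nu)\ge\Lambda^\star(1)-N\log\nu$. In the uniform model, the constraint for $\cV$ gives $\sum_ix_i\ge b_{0,k}$. The constraint for $\{i\}$, with $q_i\le pd_i$, gives $x_i\ge b_{i,k}$. Hence $\Lambda^\star(\nu_k)\ge\Lambda_k$. \hfill$\square$

\end{document}
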